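# Bayesian Kantorovich Deconvolution at Every Compactly Supported Mixing Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** In a strongly identifiable mixture with a bounded number of components, the posterior recovers the mixing distribution in the Kantorovich metric at rate $n^{-1/4}$, up to a logarithmic factor. We extend this theorem to all compactly supported mixing distributions, for a class of kernels that includes every location family. The rate adapts to the individual distribution: it is the integral of a regularized Christoffel function. For the Gaussian kernel we prove that, at every such distribution, this rate is locally minimax up to a factor $n^{o(1)}$. Explicit infinite mixtures show that every polynomial exponent in $(0,1/4)$ occurs.

**Key words:** Christoffel function, Kantorovich metric, local minimax rate, mixing distribution, moment problem, posterior distribution

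## 1 Introduction

Let $k(\cdot\mid y)$, $y\in\mathcal Y\subseteq\mathbb R$, be a jointly measurable family of Lebesgue densities. A probability measure $G$ on $\mathcal Y$ generates the density
$$p_G(x)=\int k(x\mid y)\,dG(y),$$
with law $P_G$ and distribution function $F_G$. We observe an i.i.d. sample $X^{(n)}$ from $p_0=p_{G_0}$ and ask how fast the posterior of $G$ approaches $G_0$ in the Kantorovich metric $W_1$.

For finite mixtures, the rate $n^{-1/4}$ goes back to Chen [3]. Bayesian versions are due to Ishwaran *et al.* [9] and Nguyen [16]. Scricciolo [19, Theorem 1] obtained it, up to a logarithmic factor, for all priors on at most $N$ components that satisfy a small ball condition, assuming a compact $\mathcal Y$ and a smooth, strongly identifiable kernel. Heinrich and Kahn [8] showed that pointwise and minimax rates differ: they are $n^{-1/2}$ and $n^{-1/(4N-2)}$, respectively. Guha *et al.* [7] and Ohn and Lin [17] nearly attain these rates with particular priors.

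Without a bound on the number of components, the minimax rate for Gaussian mixtures on a compact interval is $\log\log n/\log n$, see Wu and Yang [21] and [17]. This is a worst-case rate, and it does not say how hard a given infinite mixture is. The closest work on that question known to us is by Nguyen, Le, Bariletto and Ho [15]. They show that local features of a discrete $G_0$, such as the mass of an isolated atom, are recovered at rate $\exp(-c\log n/\log\log n)$. Their bounds for the whole distribution are logarithmic.

We attach a rate to each $G_0$. Let $\gamma$ be the standard normal law and $\mathcal P_m$ the real polynomials of degree at most $m$. For $m\ge1$ and $\tau>0$, set
$$\lambda_m(y;\tau):=\min_{f\in\mathcal P_m,\ f(y)=1}\int f^2\,d(G_0+\tau\gamma),\qquad \Lambda_m(\tau):=\tau+\int_{\mathbb R}\lambda_m(y;\tau)\,dy. \tag{1}$$
Thus $\lambda_m$ is the Christoffel function of $G_0+\tau\gamma$, and is computable from $2m$ moments of $G_0$.

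Theorem 1 bounds the posterior contraction rate by $\Lambda_m$ for general priors and kernels. It contains the theorem of [19], and it applies to every location kernel without any restriction on the number of components. Theorem 2 shows that, for the Gaussian kernel, the local minimax rate at every compactly supported $G_0$ is
$$\Lambda_m(n^{-1/2})\,n^{o(1)},\qquad m=\lceil\log n/\log\log n\rceil,$$
and that ordinary priors attain it with no knowledge of $G_0$. Corollary 2 evaluates the rate at some infinite mixtures. In particular, for the running example of [15], the whole mixing distribution is recovered at the near-polynomial rate obtained there for local features.

The use of moments, and the Hermite calculations for the Gaussian kernel, follow [21]. Regularizing a Christoffel function by a multiple of a reference measure appears, for other purposes, in Marx *et al.* [14]. Here it serves to turn approximately equal moments into exactly equal ones, so that the Chebyshev–Markov–Stieltjes inequality applies.

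*Notation.*

- Throughout, $G_0$ is supported in $[-B,B]$ with $B\ge1$, and $\ell_n:=\log n/\log\log n$. We write $P_0,F_0$ for $P_{G_0},F_{G_0}$.
- A measure and its distribution function share a symbol, so $W_1(G,G')=\int|G(y)-G'(y)|\,dy$.
- We put $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(P\|Q)=\int(p-q)^2/q$, so that $h^2\le\chi^2$.
- The standard normal density and distribution function are $\phi$ and $\Phi$. The monic Hermite polynomials are $H_j$, with $\int H_j^2\,d\gamma=j!$.
- The constants $c,C$ may change from line to line.

The function $\Lambda_m(\tau)$ is nonincreasing in $m$ and increasing in $\tau$, and $\Lambda_m(t\tau)\le t\Lambda_m(\tau)$ for $t\ge1$. Also $\lambda_m(y;\tau)\le1+\tau$.

We use four classical facts.

**(F1)** *Chebyshev–Markov–Stieltjes inequality* ([1, §2.5]; see also [13]). Let $\mu$ have infinite support and orthonormal polynomials $\psi_j$. If a positive measure $\mu'$ has the same moments of orders $0,\dots,2m$, then for all $y$,
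$$|\mu(y)-\mu'(y)|\le\Big(\sum_{j=0}^m\psi_j(y)^2\Big)^{-1}=\min_{f\in\mathcal P_m,\ f(y)=1}\int f^2\,d\mu.$$

**(F2)** *Hypercontractivity* [10, Ch. 5]. If $q\in\mathcal P_r$, then $\|q\|_{L^4(\gamma)}\le3^{r/2}\|q\|_{L^2(\gamma)}$. By Hölder's inequality, $\|q\|_{L^2(\gamma)}\le3^r\|q\|_{L^1(\gamma)}$.

**(F3)** *Truncated moment problem* [18, Ch. 10]. Let $\mathcal L$ be a linear functional on $\mathcal P_{2m}$ with $\mathcal L(f^2)\ge0$ for $f\in\mathcal P_m$ and $\mathcal L((R^2-x^2)g^2)\ge0$ for $g\in\mathcal P_{m-1}$. Then $\mathcal L$ is represented by a positive measure supported on at most $2m+1$ points of $[-R,R]$.

**(F4)** *Le Cam–Birgé tests* ([12, Ch. 16]; [5, §7]). Against a convex set of densities satisfying $h(p,p_0)\ge\varepsilon$, there is a test of $P_0$ with both error probabilities at most $e^{-n\varepsilon^2/2}$.

## 2 Main Results

We first show that the posterior controls the moments of $G$. We then pass from moments to the Kantorovich metric. The last part proves optimality for the Gaussian kernel and computes examples.

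### *Posterior Concentration of the Moments*

*Assumption A.* The priors $\Pi_n$ satisfy, for a constant $C_0>0$ and a sequence $\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$,
$$\Pi_n\Big(G:\ P_0\log\frac{p_0}{p_G}\le\varepsilon_n^2,\ \ P_0\Big(\log\frac{p_0}{p_G}\Big)^2\le\varepsilon_n^2\Big)\ge e^{-C_0n\varepsilon_n^2}.$$
We set $M:=\sqrt{2(C_0+3)}$.

**Lemma 1.** *Under Assumption A, the posterior probability of each of the following sets tends to zero in $P_0^n$-mean:*

*(a) the set $\{G:\|F_G-F_0\|_\infty>M\varepsilon_n\}$;*

*(b) a union of at most $e^{n\varepsilon_n^2}$ measurable convex sets on which $h(p_G,p_0)\ge M\varepsilon_n$;*

*(c) a set of prior probability at most $e^{-(C_0+3)n\varepsilon_n^2}$.*

*Proof.* By Lemma 8.1 of [5], $\int\prod_i(p_G/p_0)(X_i)\,d\Pi_n(G)\ge e^{-(C_0+2)n\varepsilon_n^2}$ outside an event of probability at most $(n\varepsilon_n^2)^{-1}$. Hence, for any set $\mathcal A$ and test $\varphi$,
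$$P_0^n\,\Pi_n(\mathcal A\mid X^{(n)})\le\frac1{n\varepsilon_n^2}+P_0^n\varphi+e^{(C_0+2)n\varepsilon_n^2}\int_{\mathcal A}P_G^n(1-\varphi)\,d\Pi_n(G).$$
For (a), reject when the empirical distribution function is farther than $M\varepsilon_n/2$ from $F_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, both errors are at most $2e^{-(C_0+3)n\varepsilon_n^2}$. For (b), take the maximum of the tests in (F4). For (c), take $\varphi=0$. $\square$

Part (a) is the argument of [19, Lemma 1]. Part (b) will be applied to half-spaces, as in the theory of linear functionals of Donoho and Liu [4]. Neither part needs an entropy condition.

*Assumption B.* The set $\mathcal Y\subseteq[-B,B]$ is compact, and the priors are carried by a class $\mathcal C$ with the following property. For each $m\ge1$ there are $\kappa_m\in(0,\infty)$ and $v_m\in C^1[-B,B]$, with $1/2\le v_m\le1$ and $|v_m'|\le1$, such that
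$$\Big|\int y^jv_m(y)\,d(G-G_0)(y)\Big|\le\kappa_m\sqrt{j!}\,\|F_G-F_0\|_\infty,\qquad 0\le j\le2m,\ G\in\mathcal C.$$

Let $K(\cdot\mid y)$ be the distribution function of the kernel. Following [3], the kernel is *strongly identifiable* if $K$ is twice differentiable in $y$ and the functions $K(\cdot\mid y_i)$, $K'(\cdot\mid y_i)$, $K''(\cdot\mid y_i)$ are linearly independent for every finite set of distinct $y_i$.

**Proposition 1.** *Let $\mathcal Y\subseteq[-B,B]$ be compact. Assumption B holds in each of the following cases.*

*(i) The kernel is strongly identifiable, $G_0$ has finite support, and $\mathcal C$ consists of the distributions with at most $N$ support points.*

*(ii) The kernel is $k(x-y)$ for an arbitrary density $k$, $G_0$ is arbitrary, and $\mathcal C$ consists of all distributions on $\mathcal Y$. In this case one may take $\kappa_m=(Cm)^m$, where $C$ depends only on $k$ and $B$.*

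*Proof.* (i) We adapt the compactness argument of [3]. Partition $\mathcal Y$ into the Voronoi cells $V_i$ of the atoms $y_i$ of $G_0$, and put
$$\rho(G)=\sum_i\Big\{|G(V_i)-G_0(V_i)|+\Big|\int_{V_i}(y-y_i)\,dG\Big|+\int_{V_i}(y-y_i)^2\,dG\Big\}.$$
Taylor's formula gives $|\int y^j\,d(G-G_0)|\le C_j\rho(G)$. With $v_m=1$, it therefore suffices to prove $\rho(G)\le C\|F_G-F_0\|_\infty$ on $\mathcal C$.

Write
$$K(x\mid y)=K(x\mid y_i)+K'(x\mid y_i)(y-y_i)+(y-y_i)^2R_i(x,y).$$
Here $R_i(x,\cdot)$ is continuous and $R_i(x,y_i)=K''(x\mid y_i)/2$. For $G\ne G_0$,
$$\frac{(F_G-F_0)(x)}{\rho(G)}=\sum_i\Big\{\alpha_iK(x\mid y_i)+\beta_iK'(x\mid y_i)+\int R_i(x,y)\,d\sigma_i(y)\Big\},$$
where $\sigma_i\ge0$ is supported on at most $N$ points of $\overline V_i$, and $\sum_i(|\alpha_i|+|\beta_i|+\sigma_i(\mathcal Y))=1$.

If the desired bound fails, a subsequential limit gives $(\alpha_i,\beta_i,\sigma_i)$ with the same properties for which the right side vanishes at every $x$. An atom $z\notin\operatorname{supp}G_0$ of some $\sigma_i$ would give $K(\cdot\mid z)$ a positive coefficient, contrary to strong identifiability. So each $\sigma_i$ is a multiple of $\delta_{y_i}$. Strong identifiability now forces all coefficients to vanish, which contradicts the normalization.

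(ii) Choose $0<a\le1/B$ such that $\hat k$ has no zero in $[-a,a]$. By Wiener's lemma [11, Ch. VIII], there is $u\in L^1(\mathbb R)$ with $\hat u\hat k=1$ on $[-a,a]$. With $s=2m+2$, take
$$v_m(y)=\Big(\frac{\sin(ay/s)}{ay/s}\Big)^s.$$
On $[-B,B]$ we have $1\ge v_m\ge(1-1/(6s^2))^s\ge1/2$. Bernstein's inequality [2, Ch. 11] states that $\|g'\|_p\le a\|g\|_p$, $1\le p\le\infty$, for entire $g$ of exponential type at most $a$. In particular $|v_m'|\le1$.

For $j\le2m$, the function $g(y)=y^jv_m(y)$ has type at most $a$ and $\|g\|_1\le4(s/a)^{j+1}$. The difference of distribution functions $\Delta=G-G_0$ is bounded and compactly supported, and $k*\Delta=F_G-F_0$. Since $g'$ has spectrum in $[-a,a]$, Parseval's identity gives
$$\Big|\int g\,d(G-G_0)\Big|=\Big|\int g'\Delta\Big|=\Big|\int g'\,(u*k*\Delta)\Big|\le4s(s/a)^j\|u\|_1\|F_G-F_0\|_\infty.$$
Finally, $s^j/\sqrt{j!}\le s^me^{s/2}$, which yields the stated $\kappa_m$. $\square$

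### *Posterior Concentration at an Arbitrary Mixing Distribution*

The next lemma is a version of (F1) for inexact moments. Both theorems rest on it.

**Lemma 2.** *Let $Q,Q_0$ be compactly supported finite positive measures, with $Q_0\le G_0$ as measures. Suppose that*
$$\Big|\int y^j\,d(Q-Q_0)\Big|\le\frac{\tau\sqrt{j!}}{2\cdot36^m},\qquad0\le j\le2m.$$
*Then $|Q(y)-Q_0(y)|\le\lambda_m(y;\tau)+\tau$ for all $y$. If $Q$ and $Q_0$ are probability measures, then also $W_1(Q,Q_0)\le\Lambda_m(\tau)$.*

*Proof.* For $q=\sum_jq_jy^j$, put $\|q\|_*=\sum_j|q_j|\sqrt{j!}$. The explicit coefficients of $H_l$ give
$$\frac{\|H_l\|_*}{\sqrt{l!}}=\sum_{i\le l/2}\binom l{2i}^{1/2}\frac{\sqrt{(2i)!}}{2^i\,i!}\le2^l.$$
Expanding $q\in\mathcal P_{2m}$ in Hermite polynomials, and using Cauchy–Schwarz and (F2), we obtain
$$\|q\|_*\le2\cdot4^m\|q\|_{L^2(\gamma)}\le2\cdot36^m\|q\|_{L^1(\gamma)}. \tag{2}$$
So $q\mapsto\int q\,d(Q-Q_0)$ has norm at most $\tau$ on $\mathcal P_{2m}\subset L^1(\gamma)$. By the Hahn–Banach theorem, there is a measurable $g$ with $|g|\le\tau$ and
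$$\int q\,d(Q-Q_0)=\int qg\,d\gamma,\qquad q\in\mathcal P_{2m}.$$

The measures $\mu=Q_0+\tau\gamma$ and $\mu'=Q+(\tau-g)\gamma$ are both positive, and their moments agree exactly up to order $2m$. Since $\mu\le G_0+\tau\gamma$, (F1) yields
$$|Q(y)-Q_0(y)|\le\lambda_m(y;\tau)+\Big|\int_{-\infty}^yg\,d\gamma\Big|.$$
This proves the first assertion. For probability measures, $\int g\,d\gamma=0$. The last term is then at most $\tau\min\{\Phi(y),1-\Phi(y)\}$, whose integral is less than $\tau$. $\square$

**Theorem 1.** *Under Assumptions A and B, let*
$$r_n(G_0):=\inf_{m\ge1}\Lambda_m\big(2\cdot36^m\kappa_mM\varepsilon_n\big).$$
*There is a constant $C_B$, depending only on $B$, such that*
$$\Pi_n\big(W_1(G,G_0)>C_B\,r_n(G_0)\mid X^{(n)}\big)\to0\quad\text{in }P_0^n\text{-probability}.$$

*Proof.* By Lemma 1(a), it suffices to consider $G\in\mathcal C$ with $\|F_G-F_0\|_\infty\le M\varepsilon_n$. Fix $m$ and put $\tau=2\cdot36^m\kappa_mM\varepsilon_n$. Lemma 2 applies to $dQ=v_m\,dG$ and $dQ_0=v_m\,dG_0$. Hence $\Delta(y)=Q(y)-Q_0(y)$ satisfies $\int_{-B}^B|\Delta|\le2B\Lambda_m(\tau)$. Integration by parts gives, for $|y|\le B$,
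$$G(y)-G_0(y)=\frac{\Delta(y)}{v_m(y)}+\int_{-B}^y\Delta(t)\frac{v_m'(t)}{v_m(t)^2}\,dt.$$
Therefore $W_1(G,G_0)\le2B(2+8B)\Lambda_m(\tau)$. This holds for every $m$. $\square$

Two estimates help to evaluate the rate.

**Proposition 2.** *Let $0<\tau\le1$ and $\mu=G_0+\tau\gamma$.*

*(i) Let $S$ be a finite nonempty set. If $f\in\mathcal P_m$ satisfies $|f(y)|\ge\operatorname{dist}(y,S)$ on a Borel set $E$, then*
$$\int_E\lambda_m(y;\tau)\,dy\le6\,|S|\,\|f\|_{L^2(\mu)}.$$

*(ii) Let $a_1,a_2,\dots$ be the off-diagonal coefficients in the three-term recurrence for the orthonormal polynomials of $\mu$. Then*
$$\Lambda_m(\tau)-\tau\le\frac{4\pi}{\sum_{j=1}^ma_j^{-1}}\le\frac{4\pi}m\big(B^{2m}+\tau(2m)^m\big)^{1/(2m)}.$$

*Proof.* (i) With $t=\int f^2\,d\mu$, definition (1) gives $\lambda_m(y;\tau)\le\min\{2,t/\operatorname{dist}(y,S)^2\}$ on $E$. Moreover $\int_{\mathbb R}\min\{2,t/u^2\}\,du=4\sqrt{2t}\le6\sqrt t$.

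(ii) Let $\psi_j$ be orthonormal for $\bar\mu=\mu/(1+\tau)$, with positive leading coefficients, and put $u_j=\psi_j^2+\psi_{j-1}^2$. We need the identity $\int dy/u_j(y)=\pi a_j$. It is a form of Carmona's formula (see Simon [20]), and we include a proof.

The polynomials $\tilde\psi_j(z)=\int\frac{\psi_j(z)-\psi_j(t)}{z-t}\,d\bar\mu(t)$ satisfy the Wronskian identity $a_j(\tilde\psi_j\psi_{j-1}-\tilde\psi_{j-1}\psi_j)=1$. By the interlacing of zeros, $\psi_j+i\psi_{j-1}$ does not vanish in the closed upper half-plane. Thus
$$\frac{\tilde\psi_j+i\tilde\psi_{j-1}}{\psi_j+i\psi_{j-1}}$$
is analytic there. It equals $z^{-1}+O(z^{-2})$ at infinity and has imaginary part $-1/(a_ju_j)$ on $\mathbb R$. Cauchy's theorem on large half-discs proves the identity.

Take $t_j\propto a_j^{-1}$ with $\sum_{j=1}^mt_j=1$. By Cauchy–Schwarz,
$$\lambda_m=\frac{1+\tau}{\sum_{j=0}^m\psi_j^2}\le\frac4{\sum_{j=1}^mu_j}\le4\sum_{j=1}^m\frac{t_j^2}{u_j}.$$
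Integration gives the first inequality. The second follows from the inequality between harmonic and geometric means. Indeed, $(a_1\cdots a_m)^2$ is the least value of $\int f^2\,d\bar\mu$ over monic $f$ of degree $m$, so it is at most $\int y^{2m}\,d\mu$. $\square$

**Corollary 1.** *Suppose Assumption A holds. In both cases of Proposition 1, $r_n(G_0)=O(\sqrt{\varepsilon_n})$ if $G_0$ has finite support. In case (ii), if $\varepsilon_n\le n^{-b}$ for some $b>0$, then $r_n(G_0)=O(\log\log n/\log n)$ for every $G_0$.*

*Proof.* If $G_0$ has finite support $S$, apply Proposition 2(i) with $m=|S|$, $E=\mathbb R$ and $f$ a large constant multiple of $\prod_{z\in S}(y-z)$. Then $\int f^2\,d\mu=O(\tau)$. For the second assertion, apply Proposition 2(ii) with $m=\lfloor b\ell_n/3\rfloor$. The corresponding $\tau$ satisfies $\tau(2m)^m\le n^{-b/3+o(1)}$. $\square$

These are the two extremes of Theorem 1.

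- With $\varepsilon_n\asymp(\log n/n)^{1/2}$, case (i) gives the rate $(\log n/n)^{1/4}$ of [19]. The Hölder condition on the derivative of the kernel imposed there is not needed.
- The second assertion gives, for every location kernel, the worst-case rate known for the Gaussian kernel [17, 21].

### *Local Optimality for Gaussian Mixtures*

From now on $k(x\mid y)=\phi(x-y)$ and $\mathcal Y=\mathbb R$, so the prior may charge distributions with unbounded support. An estimator can always be made superefficient at a single $G_0$. We therefore measure optimality over the neighbourhoods
$$\mathcal U_n:=\Big\{G:\ \chi^2(P_G\|P_0)\le\frac1{16n},\ \ \int y^2\,dG\le(B+1)^2\Big\},$$
which contain $G_0$.

**Theorem 2.** *There are constants $A>1$ and $c>0$, depending only on $B$, such that the following holds for every $G_0$ on $[-B,B]$, with $m=\lceil\ell_n\rceil$ and $\tau_n^\pm=A^{\pm m}n^{-1/2}$.*

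*(i) Let Assumption A hold with $\varepsilon_n=n^{-1/2}(\log n)^t$ for some $t\ge1/2$. Suppose $\sup_n\iint e^{by^2}\,dG(y)\,d\Pi_n(G)<\infty$ for some $b>0$. Then, uniformly in $G_1\in\mathcal U_n$, the posterior probability that*
$$W_1(G,G_1)\le4\Lambda_m(\tau_n^+)\quad\text{and}\quad|G(y)-G_1(y)|\le2\lambda_m(y;\tau_n^+)+4\tau_n^+\ \text{ for all }y$$
*tends to one in $P_{G_1}^n$-probability.*

*(ii) For large $n$, every estimator $\hat G$, possibly randomized, satisfies*
$$\sup_{G_1\in\mathcal U_n}P_{G_1}^n\Big(W_1(\hat G,G_1)\ge\frac{c\,\Lambda_m(\tau_n^-)}{(\log n)^2}\Big)\ge\frac14,$$
*and, for each $y\in[-B,B]$,*
$$\sup_{G_1\in\mathcal U_n}P_{G_1}^n\Big(|\hat G(y)-G_1(y)|\ge\frac{\lambda_m(y;\tau_n^-)}8\Big)\ge\frac14.$$

*Both Kantorovich bounds are of the form $\Lambda_m(n^{-1/2})\,n^{o(1)}$.*

*Proof.* The last statement follows from $A^m=n^{o(1)}$ and $\Lambda_m(\tau_n^+)\le A^{2m}\Lambda_m(\tau_n^-)$. Below, $n$ is large and the constants $C,C_1,C_2\ge1$ depend only on $B$.

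*Step 1: moments of a truncation.* Put $\varepsilon=M\varepsilon_n$ and $T=B+2\sqrt{\log(1/\varepsilon)}$. Let $G^T$ be the image of $G$ under the projection onto $[-T,T]$. We claim that $h(p_G,p_0)\le\varepsilon$ implies
$$G(|y|>T)\le12\varepsilon^2,\qquad\Big|\int y^j\,d(G^T-G_0)\Big|\le C_1^j\sqrt{j!}\,\varepsilon\quad(1\le j\le2m). \tag{3}$$

By the symmetry of the noise and the Hellinger bound, for $s\ge0$,
$$G(|y|>s)\le2P_G(|X|>s)\le4P_0(|X|>s)+4\varepsilon^2.$$
Since $P_0(|X|>T)\le2e^{-(T-B)^2/2}=2\varepsilon^2$, the first part of (3) follows. It gives $h^2(p_{G^T},p_G)\le24\varepsilon^2$, hence $h(p_{G^T},p_0)\le6\varepsilon$. Integrating the tail bound gives, for $l\ge1$,
$$\int y^{2l}\,dG^T\le4P_0X^{2l}+4T^{2l}e^{-(T-B)^2/2}\le C^l\,l!.$$
The final bound also holds for $G_0$. For $Z\sim\gamma$,
$$EH_j(y+Z)=y^j,\qquad EH_j(y+Z)^2=\sum_{l=0}^j\binom jl^2(j-l)!\,y^{2l}.$$
So $H_j^2$ has mean at most $(1+C)^jj!$ under both $P_{G^T}$ and $P_0$. The inequality $|\int H_j(p-q)|\le h(p,q)\{2\int H_j^2(p+q)\}^{1/2}$ completes the proof of (3).

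*Step 2: proof of (i).* Let $\mathcal B_n$ be the set of $G$ satisfying (3) and $\int y^2\,dG\le e^m$. By Step 1, $\mathcal U_n\subseteq\mathcal B_n$.

Condition (3) consists of $4m+1$ linear inequalities in $G$. Each fails on a convex set on which $h(p_G,p_0)>M\varepsilon_n$. By the Jensen and Markov inequalities, $\Pi_n(\int y^2\,dG>e^m)=O(\exp(-be^m))$, and $e^m$ eventually exceeds every power of $\log n$. Lemma 1(b,c) thus gives $P_0^n\Pi_n(\mathcal B_n^c\mid X^{(n)})\to0$. By Cauchy–Schwarz, uniformly in $G_1\in\mathcal U_n$,
$$P_{G_1}^n\Pi_n(\mathcal B_n^c\mid X^{(n)})\le\Big(1+\frac1{16n}\Big)^{n/2}\big\{P_0^n\Pi_n(\mathcal B_n^c\mid X^{(n)})\big\}^{1/2}\to0.$$

Take $A\ge72C_1^2$ and $G\in\mathcal B_n$. Lemma 2 applies to $G^T$ and $G_0$ with $\tau=\tau_n^+$. In addition,
$$W_1(G,G^T)\le\sqrt{12}\,\varepsilon e^{m/2}\le\tau_n^+,\qquad\|G-G^T\|_\infty\le12\varepsilon^2\le\tau_n^+.$$
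Hence $W_1(G,G_0)\le2\Lambda_m(\tau_n^+)$ and $|G(y)-G_0(y)|\le\lambda_m(y;\tau_n^+)+2\tau_n^+$. The same bounds hold for $G_1$, and the triangle inequality proves (i).

*Step 3: alternatives with a prescribed atom.* Write $\tau=\tau_n^-$, $\mu=G_0+\tau\gamma$, $\lambda=\lambda_m(\cdot\,;\tau)$ and $R=4\sqrt m$. The recurrence $xH_l=H_{l+1}+lH_{l-1}$ gives $\int x^2g^2\,d\gamma\le4m\int g^2\,d\gamma$ for $g\in\mathcal P_{m-1}$. Since $B^2\le4m$,
$$\int x^2g^2\,d\mu\le\frac{R^2}4\int g^2\,d\mu,\qquad g\in\mathcal P_{m-1}. \tag{4}$$

Fix $|y|\le R$ and let $\mathcal L(q)=\int q\,d\mu-\frac12\lambda(y)q(y)$. By (1), $\lambda(y)f(y)^2\le\int f^2\,d\mu$ for $f\in\mathcal P_m$. Therefore $\mathcal L(f^2)\ge0$ and, by (4),
$$\mathcal L\big((R^2-x^2)g^2\big)\ge R^2\Big(1-\frac14-\frac12\Big)\int g^2\,d\mu\ge0.$$
Represent $\mathcal L$ by (F3), add $\frac12\lambda(y)\delta_y$, and divide by $1+\tau$. We obtain a probability measure $G^{(y)}$ on at most $2m+2$ points of $[-R,R]$. It has the moments of $\mu/(1+\tau)$ up to order $2m$, and
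$$G^{(y)}(\{y\})\ge\lambda(y)/4. \tag{5}$$

*Step 4: the alternatives belong to $\mathcal U_n$.* The second moment of $G^{(y)}$ is at most $B^2$. Put $\Delta_j=\int x^j\,d(G^{(y)}-G_0)$. Then
$$\frac{p_{G^{(y)}}-p_0}\phi=\sum_{j\ge1}\frac{\Delta_jH_j}{j!},\qquad\frac{\phi(x)}{p_0(x)}\le e^{B|x|+B^2/2}.$$
Cauchy–Schwarz and (F2) give
$$\chi^2(P_{G^{(y)}}\|P_0)^{1/2}\le C\Big\|\sum_j\frac{\Delta_jH_j}{j!}\Big\|_{L^4(\gamma)}\le C\sum_j\frac{3^{j/2}|\Delta_j|}{\sqrt{j!}}.$$
For $j\le2m$ we have $|\Delta_j|\le\tau(\sqrt{j!}+B^j)$. For $j=2m+i$, the bound on the supports gives
$$|\Delta_j|\le R^i\big(2B^{2m}+\tau\sqrt{(2m)!}\big).$$
Now use $j!\ge(2m)!\,i!$, the bound $\sum_ix^i/\sqrt{i!}\le\sqrt2e^{x^2}$ at $x=\sqrt3R$, and $\sqrt{(2m)!}\ge m!$. The result is
$$\chi^2(P_{G^{(y)}}\|P_0)^{1/2}\le C_2^m\big(\tau+1/m!\big).$$
Since $m!=n^{1-o(1)}$, this is $o(n^{-1/2})$ uniformly in $y$, provided $A\ge2C_2$. Thus $G^{(y)}\in\mathcal U_n$, with strict inequality in both constraints.

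*Step 5: the diameter of $\mathcal U_n$.* Let $D<\infty$ be the $W_1$-diameter of $\mathcal U_n$. Translating $G_0$ by $s=1/(8\sqrt n)$ gives $\chi^2\le e^{s^2}-1\le1/(16n)$, by joint convexity. So $D\ge s\ge\tau/8$.

Let $S$ be the support of $G^{(R)}$. By (5), $D\ge W_1(G^{(y)},G^{(R)})\ge\lambda(y)\operatorname{dist}(y,S)/4$. Using $\lambda\le2$ within distance $1/n$ of $S$, we get
$$\int_{-R}^R\lambda\le(2m+2)\Big\{\frac4n+8D\log(2Rn)\Big\}\le CD(\log n)^2. \tag{6}$$

It remains to treat $|y|>R$. Let $\psi_j$ be orthonormal for $\mu$, so that $1/\lambda=\sum_{j\le m}\psi_j^2$. If $z$ is a zero of $\psi_j$ with $j\le m$, then $g=\psi_j/(x-z)$ satisfies $\int(x-z)g^2\,d\mu=0$. By (4), $|z|\le R/2$. Consequently $\lambda$ decreases on $[R/2,\infty)$, and
$$|\psi_j(y)|\ge\frac y{3R}|\psi_j(R)|\qquad(y\ge R,\ 1\le j\le m).$$
By (4) with $g=1$, the absolute mean and the standard deviation of $\mu/(1+\tau)$ are at most $R/2$. Hence $\psi_1(R)^2\ge\psi_0^2$. It follows that $\lambda(y)\le18R^2\lambda(R)/y^2$ for $y\ge R$, and
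$$\int_R^\infty\lambda\le18R\lambda(R)\le36\int_{R/2}^R\lambda.$$
The left tail is treated in the same way. With (6), this proves $\Lambda_m(\tau)\le CD(\log n)^2$.

*Step 6: proof of (ii).* For $G,G'\in\mathcal U_n$, the total variation distance between $P_G^n$ and $P_{G'}^n$ is at most $\sqrt n\,h(p_G,p_{G'})\le1/2$. So, under one of the two laws, any estimator errs by at least half the distance between the two targets with probability at least $1/4$.

For the first bound, choose $G,G'$ with $W_1(G,G')\ge D/2$. For the second, take $G=G^{(y)}$ and obtain $G'$ by moving its atom at $y$ slightly to the right. By Step 4 and dominated convergence, $G'\in\mathcal U_n$. By (5), $G(y)-G'(y)\ge\lambda(y)/4$. $\square$

We add three comments on the scope of Theorem 2.

- A Dirichlet process with normal base measure satisfies the hypotheses of (i) at every compactly supported $G_0$. The prior mass estimate is that of Ghosal and van der Vaart [6, §5]. One fixed prior is therefore nearly optimal at all these distributions.
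- Since the constants depend only on $B$, the truth may vary with $n$, as long as Assumption A holds. No separation of atoms or lower bound on weights is required.
- The bounds for $G(y)$ match up to constants, the term $4\tau_n^+$, and the replacement of $n$ by $n^{1+o(1)}$. The lower bound for $W_1$ loses a further $(\log n)^2$, so it does not identify the power of the logarithm when the rate is logarithmic. The alternatives used in (ii) need not be supported in $[-B,B]$.

Finally, we compute the rate at some infinite mixtures.

**Corollary 2.** *(a) Let $G_0=\sum_{j\ge1}w_j\delta_{1/j}$, where $w_j\propto(j!)^{-\beta}$ and $\beta>0$. Both Kantorovich bounds of Theorem 2 equal*
$$n^{-\beta/(4\beta+12)+o(1)}.$$

*(b) Let $G_0=0.2\,\delta_{-3}+0.15\,\delta_{-2}+0.65\sum_{j\ge1}2^{-j}\delta_{1/j}$, as in [15, Example 1]. For large $n$, both bounds lie between $e^{-C\ell_n}$ and $e^{-c\ell_n}$, for some constants $0<c<C$.*

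*Proof.* It suffices to evaluate $\Lambda_m(\tau)$ for $m=\lceil\ell_n\rceil$ and $\tau=n^{-1/2+o(1)}$. Write $\|\cdot\|$ for the norm of $L^2(G_0+\tau\gamma)$. We repeatedly use $C^m=n^{o(1)}$ and $\lfloor x\ell_n\rfloor!=n^{x+o(1)}$ for fixed $x>0$.

Put $f_d(y)=\prod_{j=1}^d(1-jy)$ and $S_d=\{1,1/2,\dots,1/d\}$. Then $|f_d(1/l)|\le1$ for $l>d$, and
$$\int f_d^2\,d\gamma\le C^d(d!)^3,\qquad|f_d'(1/j)|=\frac{j!\,(d-j)!}{j^{d-1}}\ge d(2e)^{-d}\quad(j\le d). \tag{7}$$
The partial fraction expansion of $1/f_d$ now gives $|f_d(y)|\ge(2e)^{-d}\operatorname{dist}(y,S_d)$.

(a) Take $d=\lfloor\ell_n/(2\beta+6)\rfloor$ and $\eta=(d!)^{-\beta}$. Then
$$\sqrt\eta=n^{-\beta/(4\beta+12)+o(1)},\qquad\tau(d!)^3=\eta\,n^{o(1)}.$$
Thus $\|f_d\|^2\le\eta\,n^{o(1)}$, and Proposition 2(i) gives $\Lambda_m(\tau)\le\sqrt\eta\,n^{o(1)}$.

For the converse, let $J=\lceil\ell_n/\log\ell_n\rceil$, so that $w_J=n^{-o(1)}$. Take $f\in\mathcal P_m$ with $\|f\|=1$. For complex $|z|\le2/J$, Hermite's interpolation formula reads
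$$f(z)=\sum_{j=1}^d\frac{f(1/j)\,f_d(z)}{f_d'(1/j)(z-1/j)}+\frac{f_d(z)}{2\pi i}\oint_{|\zeta|=\sqrt m}\frac{f(\zeta)\,d\zeta}{f_d(\zeta)(\zeta-z)}. \tag{8}$$
On this disc, $|f_d(z)|$ and $|f_d(z)/(z-1/j)|$ are at most $d(1+2d/J)^d=n^{o(1)}$. Also $|f(1/j)|\le w_d^{-1/2}\le C\eta^{-1/2}$ for $j\le d$. On the contour, by (2),
$$|f(\zeta)|\le e^{m/2}\|f\|_*\le C^m\tau^{-1/2},\qquad|f_d(\zeta)|\ge d!\,(\sqrt m/2)^d\ge2^{-d}(d!)^{3/2}.$$
With (7), these bounds give $|f(z)|\le\eta^{-1/2}n^{o(1)}$ on the disc, uniformly in $f$.

Cauchy's estimate gives a bound of the same form for $|f'|$ on $[0,1/J]$. Since $|f(1/J)|\le w_J^{-1/2}$, we have $|f|\le2w_J^{-1/2}$ on an interval that ends at $1/J$, does not depend on $f$, and has length $\sqrt\eta\,n^{-o(1)}$. On that interval $\lambda_m\ge w_J/4$. Hence $\Lambda_m(\tau)\ge\sqrt\eta\,n^{-o(1)}$.

(b) Let $q(y)=(y+2)(y+3)$ and $d=\lfloor\ell_n/200\rfloor$. For $r\in\{d,24d\}$, the estimates above give
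$$\|qf_r\|^2\le C2^{-r}+\tau C^r(r!)^3\le C'2^{-r}.$$
For $y\le1/(4d)$, every factor of $f_d(y)$ is at least $3/4$, so
$$|q(y)f_d(y)|\ge\tfrac12(3/4)^d\operatorname{dist}(y,\{-2,-3\}).$$
For $y>1/(4d)$, take $r=24d$ and order the numbers $|1/y-j|$, $1\le j\le r$. After the smallest is removed, the $i$th is at least $i/2$. Therefore
$$|q(y)f_r(y)|\ge\operatorname{dist}(y,S_r)\,(y/2)^{r-1}(r-1)!\ge\operatorname{dist}(y,S_r),$$
because $y(r-1)\ge2e$. Applying Proposition 2(i) on the two half-lines gives
$$\Lambda_m(\tau)\le\tau+C(8/9)^{d/2}+Cd\,2^{-12d}\le e^{-c\ell_n}.$$

Conversely, interpolate $f\in\mathcal P_m$ at $S_{m+1}$. This is (8) with $d=m+1$ and no remainder. By (7) and $|f(1/j)|\le C2^{j/2}\|f\|$, we get $|f(y)|\le C^m\|f\|$ for $0\le y\le1/(m+1)$. Thus $\Lambda_m(\tau)\ge C^{-2m}/(m+1)$, which completes the proof. $\square$
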